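# A short proof of sequential well-posedness for semi-infinite set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Duy and Long proved that a semi-infinite set optimization problem is well-posed under uniform perturbations of its objective and constraints. They assume a compact convex decision set, a compact index set, cone semicontinuity and generalized quasiconvexity of the constraints, the Slater condition, and a continuous compact-valued objective with the strong converse property. We give a short, self-contained proof of this theorem. The idea is to raise each perturbed objective at one point before applying the strong converse property, so that no set inequality has to be passed to the limit. The proof also shows that, when the other assumptions are kept, continuity and compact-valuedness of the objective can be replaced by boundedness of its values.

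**Keywords** Semi-infinite set optimization · Efficient solution · Well-posedness under perturbations · Strong converse property · Slater condition

**Mathematics Subject Classification** 49J53 · 49K40 · 90C34

## 1 Introduction

Well-posedness expresses the requirement that nearly optimal points lie near optimal ones. The notion of Tykhonov (1966) concerns a single problem with a unique minimizer. Its *generalized* form allows several minimizers and asks only for convergent subsequences. In *well-posedness under perturbations*, due to Zolezzi (1996), the data of the problem may also vary along the sequence.

In set optimization, the values of the objective are compared by set order relations such as those of Kuroiwa (1998). Well-posedness in this setting has been studied by Zhang et al. (2009), Long and Peng (2013), Han and Huang (2017) and Peng et al. (2026), among others. A recurring difficulty is that a limit of efficient solutions need not be efficient. Converse properties, as used by Xu and Li (2014) and Anh et al. (2020), address it by carrying an order relation from limit points back to approximating points. For vector problems with infinitely many constraints, perturbations of both the objective and the constraints were treated by Chuong et al. (2009) and Peng et al. (2017).

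The work closest to ours is that of Duy and Long (2023). Their main result, Theorem 8, gives sufficient conditions for the sequentially generalized well-posedness of semi-infinite set optimization problems. Its proof starts from an approximately minimizing sequence and the accompanying efficient solutions of the perturbed problems, and extracts a limit of each. A two-case analysis shows that the second limit is efficient, and a further argument transfers efficiency to the first. Both stages pass set inclusions to the limit element by element, using the continuity and compact values of the objective. We know of no other proof of that theorem. Anh et al. (2024) also use a converse property to obtain upper convergence of efficient solutions of semi-infinite set optimization problems. We have seen only the abstract of their article and make no comparison with its proofs.

Our aim is to prove the theorem of Duy and Long without those two stages. If a feasible point dominates the limit of an approximately minimizing sequence and differs from it, we raise the perturbed objectives near that point by slightly more than the optimality error. One application of the strong converse property then contradicts efficiency in a single perturbed problem. Besides this property, the argument needs only that the objective have bounded values. Our treatment of the constraints is a shortened form of the one given by Duy and Long.

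Section 2 fixes the setting and records one elementary lemma. Section 3 contains the theorem, its proof and two examples. Section 4 concludes.

## 2 Preliminaries

We work in the setting of Duy and Long (2023, Sect. 4). Let $\mathbb X$ and $\mathbb T$ be Banach spaces, let $A\subset\mathbb X$ be nonempty, closed and convex, and let $T\subset\mathbb T$ be nonempty and closed. The cones $C\subset\mathbb R^l$ and $K\subset\mathbb R^m$ are proper, closed, convex and pointed, with nonempty interiors. We fix $e\in\operatorname{int}C$. We write $B_r$ for the open ball of radius $r$ about the origin of $\mathbb R^m$, $d(x,D)$ for the distance from a point to a set, and $H$ for the Hausdorff distance between nonempty sets, which may be infinite.

**Definition 1** (Khan et al. 2016) Let $D$ be a subset of a Banach space. A map $g:D\to\mathbb R^m$ is *$K$-lower semicontinuous* ($K$-lsc) on $D$ if, for all $\bar u\in D$ and $r>0$,
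$$g(u)\in g(\bar u)+B_r+K\quad\text{for all }u\in D\text{ sufficiently near }\bar u.$$
It is *$K$-upper semicontinuous* ($K$-usc) on $D$ if the same holds with $-K$ in place of $K$.

**Definition 2** (Anh and Khanh 2010) A map $g:A\to\mathbb R^m$ is *generalized $K$-quasiconvex* on $A$ if $g(u)\in-K$ and $g(v)\in-\operatorname{int}K$ imply $g((1-\lambda)u+\lambda v)\in-\operatorname{int}K$ for all $\lambda\in\,]0,1[$.

Nonempty subsets of $\mathbb R^l$ are compared by the upper type less order relation
$$D_1\preceq D_2\iff D_1\subset D_2-C.$$
This relation is reflexive and transitive, and it is preserved when both sets are translated by the same vector. Moreover, $D\preceq D+\alpha e$ for $\alpha\ge0$.

Let $\mathcal M$ be the set of all maps $F:A\rightrightarrows\mathbb R^l$ with nonempty values. Let $\mathbb P$ be the set of pairs $p=(f,F)$ with $f:A\times T\to\mathbb R^m$ and $F\in\mathcal M$. Each pair defines the problem
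$$\text{Minimize }F(x)\ \text{ subject to }\ x\in\Omega(f):=\{x\in A: f(x,t)\in-K\ \ \forall t\in T\},\tag{SISP$_p$}$$
and (SISP) denotes the family of these problems.

**Definition 3** A point $s\in\Omega(f)$ is an *efficient solution* of (SISP$_p$) if every $y\in\Omega(f)$ with $F(y)\preceq F(s)$ also satisfies $F(s)\preceq F(y)$. The set of efficient solutions is denoted by $E(p)$.

The next lemma is a form of the familiar fact that efficient solutions are weakly efficient.

**Lemma 1** *Let $p=(f,F)\in\mathbb P$, $s\in E(p)$ and $y\in\Omega(f)$. If $F(y)$ is bounded, then $F(y)+\alpha e\not\preceq F(s)$ for every $\alpha>0$.*

*Proof* Otherwise $F(y)\preceq F(y)+\alpha e\preceq F(s)$. Efficiency gives $F(s)\preceq F(y)$, and hence
$$F(y)+\alpha e\subset F(y)-C.\tag{1}$$
Since $-e\notin C$, separating $-e$ from the closed convex cone $C$ gives a linear functional $\xi$ with $\xi\ge0$ on $C$ and $\xi(e)=1$. By (1), $\sup\xi(F(y))+\alpha\le\sup\xi(F(y))$. This is impossible because the supremum is finite. □

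## 3 Sequential well-posedness of (SISP)

For $p=(f,F)$ and $q=(g,G)$ in $\mathbb P$, put
$$\vartheta(p,q)=\sup_{(x,t)\in A\times T}\|f(x,t)-g(x,t)\|+\sup_{x\in A}H(F(x),G(x)).$$
We write $p_n\to p$ when $\vartheta(p_n,p)\to0$. The pair $p$ satisfies the *Slater condition* if there is $x_0\in A$ with $f(x_0,t)\in-\operatorname{int}K$ for all $t\in T$.

**Definition 4** (Duy and Long 2023, Definitions 8 and 9) Let $p_n=(f_n,F_n)\to p$. A sequence $\{x_n\}$ is *approximately minimizing* corresponding to $\{p_n\}$ if there are $s_n\in E(p_n)$ and $\varepsilon_n\ge0$, with $\varepsilon_n\to0$, such that
$$x_n\in\Omega(f_n)\quad\text{and}\quad F_n(x_n)\preceq F_n(s_n)+\varepsilon_ne\quad\text{for all }n.\tag{2}$$
(SISP) is *sequentially generalized well-posed* at $p$ if, for every sequence $p_n\to p$ in $\mathbb P$, each such $\{x_n\}$ has a subsequence converging to a point of $E(p)$.

**Definition 5** (Duy and Long 2023, Definition 10) A map $F\in\mathcal M$ has the *strong converse property* at $x\in A$ with respect to $y\in A\setminus\{x\}$ if $F(y)\preceq F(x)$ implies the following. Whenever $\{G_n\}\subset\mathcal M$ satisfies $\sup_{u\in A}H(G_n(u),F(u))\to0$, and $x_n\to x$ and $y_n\to y$ in $A$, we have $G_n(y_n)\preceq G_n(x_n)$ for at least one $n$.

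We keep the labels that Duy and Long give to their conditions:

- **(A1)** $f(\cdot,t)$ is $K$-lsc and generalized $K$-quasiconvex on $A$ for every $t\in T$.
- **(A2)** $f(x,\cdot)$ is $K$-usc on $T$ for every $x\in A$.
- **(A3)** $F$ is continuous (both upper and lower) on $A$ and has compact values.
- **(A4)** $F$ has the strong converse property at $x$ with respect to $y$ for all distinct $x,y\in A$.

Their statement of (A2) reads "on $A$", an evident misprint. The following theorem does not assume (A3).

**Theorem 2** *Let $A$ and $T$ be compact, and let $p=(f,F)\in\mathbb P$ satisfy the Slater condition, (A1), (A2) and (A4). If each value of $F$ is bounded, then (SISP) is sequentially generalized well-posed at $p$.*

*Proof* Let $p_n=(f_n,F_n)\to p$, and let $x_n$, $s_n$, $\varepsilon_n$ be as in Definition 4. Passing to a subsequence, we may assume that $x_n\to\bar x\in A$. We show that $\bar x\in E(p)$.

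*Step 1. The point $\bar x$ belongs to $\Omega(f)$.* Fix $t\in T$ and $r>0$. We use in turn (A1), the uniform convergence of $f_n$, and $x_n\in\Omega(f_n)$. For large $n$ they give
$$f(\bar x,t)\in f(x_n,t)+B_r-K\subset f_n(x_n,t)+B_{2r}-K\subset B_{2r}-K.$$
Since $r$ is arbitrary and $K$ is closed, $f(\bar x,t)\in-K$.

*Step 2. For every $y\in\Omega(f)$, we have $d(y,\Omega(f_n))\to0$.* Let $x_0$ be a Slater point, fix $\lambda\in\,]0,1[$, and put $z=(1-\lambda)y+\lambda x_0$. Suppose that $z\notin\Omega(f_n)$ for infinitely many $n$. Since $T$ is compact, along a subsequence there are $t_n\to t$ in $T$ with $f_n(z,t_n)\notin-K$. By (A1), $f(z,t)\in-\operatorname{int}K$, so $f(z,t)+B_{2r}\subset-K$ for some $r>0$. For large $n$ in the subsequence, uniform convergence and (A2) give
$$f_n(z,t_n)\in f(z,t_n)+B_r\subset f(z,t)+B_{2r}-K\subset-K,$$
a contradiction. Thus $z\in\Omega(f_n)$ for all large $n$, and $\limsup_n d(y,\Omega(f_n))\le\lambda\|x_0-y\|$. Now let $\lambda\to0$.

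*Step 3. No $y\in\Omega(f)\setminus\{\bar x\}$ satisfies $F(y)\preceq F(\bar x)$.* Suppose that such a $y$ exists. By Step 2, there are $y_n\in\Omega(f_n)$ with $y_n\to y$. After discarding finitely many terms, we have $y_n\ne x_n$ and $\vartheta(p_n,p)<\infty$ for all $n$. In particular, each $F_n(y_n)$ is bounded. Define $G_n\in\mathcal M$ by
$$G_n(y_n)=F_n(y_n)+\bigl(\varepsilon_n+\tfrac1n\bigr)e,\qquad G_n(u)=F_n(u)\quad\text{for }u\neq y_n.$$
Then
$$\sup_{u\in A}H(G_n(u),F(u))\le\vartheta(p_n,p)+\bigl(\varepsilon_n+\tfrac1n\bigr)\|e\|\to0.$$
By (A4), $G_n(y_n)\preceq G_n(x_n)$ for some $n$. Together with (2), this gives
$$F_n(y_n)+\bigl(\varepsilon_n+\tfrac1n\bigr)e\ \preceq\ F_n(x_n)\ \preceq\ F_n(s_n)+\varepsilon_ne.$$
Hence $F_n(y_n)+\frac1ne\preceq F_n(s_n)$, which contradicts Lemma 1 applied to $p_n$.

Steps 1 and 3 show that $\bar x\in E(p)$. □

Since compact sets are bounded, Theorem 2 contains the result of Duy and Long.

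**Corollary 3** (Duy and Long 2023, Theorem 8) *Let $A$ and $T$ be compact. Then (SISP) is sequentially generalized well-posed at every $p\in\mathbb P$ that satisfies the Slater condition and (A1)–(A4) and has $E(p)\ne\emptyset$.*

**Remark 1** (a) Steps 1 and 2 correspond to the first two steps of Duy and Long. Moving toward a Slater point is a standard device, which they also use. Step 3 replaces their Steps 3 and 4. It needs no limit of $\{s_n\}$, no case distinction, and no selection of convergent elements from the values of the objectives.

(b) Definition 5 admits all maps in $\mathcal M$, so changing $F_n$ at one point is legitimate. The argument does not depend on this discontinuity, however. One may instead use a distance term of the kind familiar from Ekeland (1974):
$$G_n(u)=F_n(u)+\bigl(\varepsilon_n+\tfrac1n\bigr)\frac{\|u-x_n\|}{\|y_n-x_n\|}\,e.$$
The values at $x_n$ and $y_n$ are the same as before. The added term is continuous, and it tends to zero uniformly because $A$ is bounded and $\|y_n-x_n\|\to\|y-\bar x\|>0$.

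We close the section with two examples. The first shows that Theorem 2 covers objectives that Corollary 3 does not. The second shows that its boundedness assumption cannot simply be omitted.

**Example 1** Let $\mathbb X=\mathbb T=\mathbb R$, $A=T=[0,1]$, $C=K=\mathbb R_+$ and $f(x,t)=-x-t$. Then $\Omega(f)=A$, and (A1), (A2) and the Slater condition hold. Put
$$\varphi(x)=x+\operatorname{sgn}(2x-1),\qquad F(x)=\,]\varphi(x)-1,\varphi(x)[,$$
where $\operatorname{sgn}0=0$. The values of $F$ are bounded but not compact. For $x>1/2$, the set $F(x)$ is disjoint from the open set $F(1/2)$, so $F$ is neither upper nor lower continuous at $1/2$.

To verify (A4), let $y\ne x$ and $F(y)\preceq F(x)$. Since $\varphi$ is strictly increasing, $y<x$, and we can choose $a,b$ with $y<a<b<x$. Let $G_n$, $x_n$, $y_n$ be as in Definition 5, and put $\delta_n=\sup_{u\in A}H(G_n(u),F(u))$. For large $n$,
$$\sup G_n(y_n)\le\varphi(a)+\delta_n<\varphi(b)-\delta_n\le\sup G_n(x_n),$$
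and so $G_n(y_n)\preceq G_n(x_n)$. Thus Theorem 2 applies, although both parts of (A3) fail.

**Example 2** Keep the spaces, sets, cones and constraint map of Example 1. Let $F(0)=\{0\}$ and $F(x)=\mathbb R$ for $x>0$. Then $E(p)=\{0\}$.

If $y\ne x$ and $F(y)\preceq F(x)$, then $x>0$. For sequences as in Definition 5 and large $n$, the set $G_n(x_n)$ is at finite Hausdorff distance from $\mathbb R$, so $G_n(x_n)-C=\mathbb R$. Hence (A4) holds.

Now let $p_n=(f+1/n,F)$. Then $p_n\to p$ and $E(p_n)=[1/n,1]$. The constant sequence $x_n=1$ is approximately minimizing corresponding to $\{p_n\}$, but $1\notin E(p)$. Therefore (SISP) is not sequentially generalized well-posed at $p$.

## 4 Conclusions

We have derived the well-posedness theorem of Duy and Long from two short observations on the feasible sets and one application of the strong converse property. Because that property covers all uniformly small perturbations, the optimality error can be absorbed into the objective. Under the other assumptions of their theorem, the objective therefore need not be continuous or compact-valued, provided that its values are bounded. The argument relies on the freedom to perturb the objective in Definition 5. It does not apply to the weaker converse property that Duy and Long use for the unperturbed problem in their Theorem 4.
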